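\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{UPSproblem}{The UAV Persistent Service problem}

\begin{document}

\title{A Short Proof that UAV Recharge Scheduling\\
for Persistent Aerial Service is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fleet of identical UAVs with one recharging station has to keep a set of
aerial locations covered at all times, each flight serving one location.
Arribas, Cholvi and Mancuso determined the minimum fleet size when the
locations are equidistant from the station, and stated that computing it is
NP-hard in general. Their hardness argument passes through two intermediate
problems. In this article, we prove the theorem by a direct reduction from
\textsc{Partition}, with one location for each number and one extra location.
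The proof inspects a single battery lifetime and applies to all schedules,
periodic or not. Its only lemma also gives the equidistant case in a few lines.
In an appendix, we extend the construction to show that deciding whether two
backup UAVs suffice is strongly NP-hard, even if recharging is instantaneous
and every round trip takes less than a prescribed fraction of the battery life.
\end{abstract}

\begin{IEEEkeywords}
UAV, recharge schedule, persistent aerial service, NP-hardness.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{U}{nmanned} aerial vehicles (UAVs) that act as relays or monitors
are often needed for much longer than their batteries last. To keep $N$
locations covered, an operator must own some backup UAVs besides the $N$ in
service, because others will be travelling or recharging at the same time.
Minimizing the total is the \emph{UAV Persistent Service} (\emph{UPS}) problem
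of Arribas, Cholvi and Mancuso~\cite{acm22}.

Their main result separates two scenarios. If all locations are at the same
distance from the recharging station, a rotating schedule called \textsc{HoRR}
is optimal~\cite[Theorems~1 and~2]{acm22}. If the distances are arbitrary, the
problem is NP-hard~\cite[Theorem~3]{acm22}. The second statement is the
difficult one. The argument offered for it identifies a case of \emph{UPS} with
a spare drone problem, quotes an equivalence between that problem and a variant
of bin packing, and devotes an appendix to relating the variant to multiway
number partitioning.

In this article, we replace that chain with one short reduction. Take a battery
life of $5$ and a location whose round trip lasts $3$. This location alone
keeps two backup UAVs so busy that, within one battery lifetime, only three
gaps remain for other work. Their lengths are $x-1$, $x-1$ and $2-x$, for some
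$x\in[1,2]$ chosen by the scheduler. Whatever $x$ is, the gaps fit into two bins
of size $1$. Hence further locations whose round trips add up to $2$ can be
served only if they split into two equal halves.

The only external fact in this proof is the NP-hardness of \textsc{Partition}.
The proof also avoids two gaps in the original argument, which we describe in
Section~\ref{ss:compare}. We include the homogeneous case so that both halves of
the result are proved here. We do not revisit the heuristics
of~\cite{acm22}.

Section~\ref{s:related} reviews earlier work, and Section~\ref{s:scenario} fixes
the model and proves our lemma. Sections~\ref{s:hom} and~\ref{s:het} treat
homogeneous and heterogeneous scenarios, and Section~\ref{s:conclusions}
concludes. The Appendix contains a stronger hardness result, on which the main
proof does not depend.

\section{Related Work}
\label{s:related}

The model, the \textsc{HoRR} algorithm, the statement of
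Theorem~\ref{th:hom} and the NP-hardness statement in Theorem~\ref{th:hard} come
from~\cite{acm22}. A journal version appeared as~\cite{acm23}. Our numbering and
our comments on the proofs refer only to the arXiv version.

The closest earlier work is by Hartuv, Agmon and Kraus~\cite{hak18,hak19}. They
studied the \emph{Minimal Spare Drones for Persistent Monitoring} (\emph{MSDPM})
problem through \emph{Bin Maximum Item Double Packing} (\emph{BMIDP}), in which
the largest item of each bin counts twice. The idea of treating each
replacement as a job for a spare drone underlies their approach, and we use it
too. With several stations, they showed NP-hardness already for one spare
drone~\cite{hak20}. Shakhatreh \emph{et al.}~\cite{shak} reduced bin packing to
a different coverage problem, in which each UAV tours several areas.

Recurring jobs with given lengths and maximum separations are the subject of
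windows scheduling, studied by Bar-Noy \emph{et al.}~\cite{bltv} and applied to
robot charging by Kumar \emph{et al.}~\cite{kumar}. That problem is NP-hard even
for unit jobs on one machine, where it is known as pinwheel
scheduling~\cite{km,kls}. These results do not apply directly to \emph{UPS},
where the length of a job and its maximum separation have the same sum for all
jobs.

Finally, using an extra job to cut time into bins is the classical
\emph{enforcer} technique described by Garey and Johnson~\cite[Section~3.2]{gj}.
Their enforcer is held in place by a release time and a deadline. Ours may be
run early, and the point of the proof is that this gains nothing.

\section{Reference Scenario}
\label{s:scenario}

\paragraph{The RS and the UAVs}
As in~\cite{acm22}, there is one recharging station (\emph{RS}), which can handle
any number of UAVs at once. The UAVs are identical. Each can fly for $f$ time
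units and needs $c\ge0$ time units to be recharged.

\paragraph{Locations and flights}
There are $N$ locations. Travelling between the \emph{RS} and location $i$ takes
time $g_i$, where $0<2g_i<f$. We write
\[
  \ell_i=2g_i+c,\qquad p_i=f-2g_i .
\]
In a \emph{flight}, a charged UAV goes to one location $i$, covers it for at
most $p_i$ time units, returns and is recharged. The UAV is \emph{busy} during
the half-open interval from take-off to the end of the recharge.

\begin{UPSproblem}
Given $f$, $c$ and the $g_i$, schedule flights for as few UAVs as possible so
that, after an initial deployment, every location is covered at every instant.
\end{UPSproblem}

Schedules need not be periodic, a UAV may go to a different location on each
flight, and several UAVs may be at a location together. Still, all that matters
is when the replacements are launched.

\begin{definition}
A \emph{timetable} gives each location $i$ an unbounded sequence of
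\emph{starts} $s_0<s_1<\cdots$ with $s_{k+1}-s_k\le p_i$. The intervals
$[s_k,s_k+\ell_i)$ are the \emph{replacements} of $i$. The \emph{load} is the
largest number of replacements, over all locations together, that contain a
common instant.
\end{definition}

\begin{lemma}
\label{l:load}
A fleet of $N+K$ UAVs suffices if and only if some timetable has load at most
$K$.
\end{lemma}
\begin{proof}
Given a timetable, launch a flight to $i$ at each of its starts $s_k$, and let
it leave $i$ when the next one arrives. It covers $i$ for $s_{k+1}-s_k\le p_i$
time units and keeps a UAV busy during
\begin{equation}
  [s_k,s_{k+1})\ \cup\ [s_{k+1},s_{k+1}+\ell_i).
  \label{eq:busy}
\end{equation}
For each location, the first parts of these intervals tile $[s_0,\infty)$, and
the second parts are replacements. So at most $N+K$ flights overlap, and a UAV
is available for every launch.

Conversely, take a schedule for $N+K$ UAVs. It has finitely many flights in
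any bounded period. Hence, after the deployment, whenever a UAV leaves $i$,
another is present that leaves later. Following these handovers gives an
unbounded sequence of departure times $d_0<d_1<\cdots$, where the flight
leaving at $d_{k+1}$ covers $i$ throughout $[d_k,d_{k+1}]$. Put $s_k=d_k-g_i$.
Then $s_{k+1}-s_k\le p_i$, and that flight keeps a UAV busy throughout
\eqref{eq:busy}. At every late instant the first parts account for $N$ UAVs,
which leaves at most $K$ for the second parts. Discarding finitely many starts
gives load at most $K$.
\end{proof}

Since $p_i+\ell_i=f+c$, every timetable has the following property.
\begin{itemize}
\item[$(\ast)$] If $t$ is later than the first start of $i$, then $i$ has a start
in $(t,t+p_i]$, and so a whole replacement inside $[t,t+f+c)$.
\end{itemize}

Our constructions need no special deployment. In each of them the first start
of $i$ lies in $(0,p_i]$, so we may add one flight to every location at time
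$0$. The count in Lemma~\ref{l:load} is unchanged, and $i$ is then covered from
time $g_i$ on.

\section{Homogeneous Scenarios}
\label{s:hom}

When all $g_i$ equal $g$, the \textsc{HoRR} algorithm relieves the serving UAV
with the least energy every $(f-2g)/N$ time units. In other words, it attends
to the locations in cyclic order.

\begin{theorem}
\label{th:hom}
In any scenario, at least $N+\big\lceil\sum_i \ell_i/p_i\big\rceil$ UAVs are
necessary. If all $g_i$ equal $g$, then \textsc{HoRR} attains this bound, so the
minimum fleet size is
\[
  N+\left\lceil \frac{c+2g}{f-2g}\,N\right\rceil .
\]
\end{theorem}
\begin{proof}
We use time averaging, as in~\cite{acm22}. In a timetable of load at most $K$,
the interval $[0,H]$ contains at least $H/p_i-O(1)$ replacements of $i$. Thus
$KH\ge H\sum_i\ell_i/p_i-O(1)$, and letting $H\to\infty$ gives the bound.

In the homogeneous case, write $\ell=\ell_i$ and $p=p_i$. The starts of
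\textsc{HoRR} are the positive multiples of $p/N$, dealt cyclically to the
locations, so those of one location are $p$ apart. The replacements containing
$t$ are those that start in $(t-\ell,t]$, and there are at most
$\lceil N\ell/p\rceil$ of them. Now apply Lemma~\ref{l:load}.
\end{proof}

\section{Heterogeneous Scenarios: NP-hardness}
\label{s:het}

\subsection{The reduction}

After scaling, the NP-complete \textsc{Partition} problem~\cite{gj} reads as
follows: given positive rationals $a_1,\dots,a_n$ with sum $2$, decide whether
they can be split into two groups of sum $1$.

\begin{theorem}
\label{th:hard}
The heterogeneous UPS problem is NP-hard. It is already NP-hard to decide
whether $N+2$ UAVs suffice.
\end{theorem}
\begin{proof}
Set $f=5$ and $c=0$. Take $n$ \emph{near} locations with $\ell_i=2g_i=a_i$, and
one \emph{far} location with $\ell_0=2g_0=3$, so that $p_0=2$. By
Lemma~\ref{l:load}, it is enough to show that the $a_i$ can be split evenly if
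and only if some timetable has load at most $2$.

\emph{1) From a partition to a timetable.} Start far replacements at
$2,4,6,\dots$. At most one of them runs during $[4k+1,4k+2)$ and during
$[4k+3,4k+4)$. For every $k\ge0$, place the replacements of one group back to
back in the former interval, and those of the other group in the latter, always
in the same order. The starts of a near location $i$ are $4\le5-a_i=p_i$ apart,
and the load is $2$.

\emph{2) From a timetable to a partition.} Take four consecutive far starts,
later than the first start of every location. Shift time so that they are
$w<0<x<y$. Then $w\ge-2$, $x\le2$ and $y\le x+2$. So two far replacements run
throughout each of the nonempty intervals
\[
  [0,1),\qquad [x,3),\qquad [x+2,x+3),
\]
namely those starting at $w$ and $0$, at $0$ and $x$, and at $x$ and $y$. Also
$x\ge1$, since otherwise three would run at time $x$. What remains of $[0,5)$ is
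three gaps, possibly empty:
\[
  [1,x),\qquad [3,x+2),\qquad [x+3,5).
\]

By $(\ast)$, we can choose a replacement of each near location inside $[0,5)$.
As the load is at most $2$, each lies within one gap. They are pairwise
disjoint, because some far replacement is always running. Those in the first
gap therefore have total length at most $x-1\le1$, and all the others have
total length at most $(x-1)+(2-x)=1$. The two totals add up to $2$, so both
equal $1$.
\end{proof}

The same proof works for any fixed rational $c>0$. Choose an integer $\lambda$
with $\lambda\ell_i>c$ for all $i$, and use battery life $5\lambda-c$ and
displacement times $(\lambda\ell_i-c)/2$. This multiplies every $\ell_i$ and
$p_i$ by $\lambda$, so it only rescales the timetables.

\subsection{Comparison with the route through bin packing}
\label{ss:compare}

One backup UAV suffices for a set of locations exactly when
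\begin{equation}
  \textstyle\sum_i\ell_i+\max_i\ell_i\le f+c .
  \label{eq:one}
\end{equation}
Indeed, under \eqref{eq:one} the replacements can be run cyclically, back to
back. For the converse, apply $(\ast)$ at a late start of a longest replacement.
So the question in Theorem~\ref{th:hard} becomes easy if $N+2$ is replaced by
$N+1$.

For $c=0$ and item sizes $2g_i/f$, condition \eqref{eq:one} is the bin constraint
of \emph{BMIDP}. Thus \emph{BMIDP} counts the backups needed when the locations
are divided into groups with one backup each. The argument in~\cite{acm22}
treats this count as the \emph{UPS} optimum whenever $c=0$ and $2g_i<f/2$.
However, sharing backups can be cheaper. For $N=3$, $g_i=1$, $f=5$ and $c=0$,
no two locations satisfy \eqref{eq:one} together, so three bins are needed. Yet
two backups suffice by Theorem~\ref{th:hom}.

A second gap is that the item sizes $w_j$ in~\cite[Appendix~A]{acm22} are
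defined from the largest element of each class of the partition being sought.
They are therefore not determined by the input instance. Neither issue arises
in Theorem~\ref{th:hard}, where the instance depends only on the $a_i$ and the
schedule is arbitrary.

The statement of~\cite[Theorem~3]{acm22} puts no further restriction on the
distances, but its argument aims at instances with $2g_i<f/2$. Our far location
has $2g_0=3f/5$. The Appendix shows that hardness holds on the smaller class as
well.

\section{Conclusions}
\label{s:conclusions}

We have shown that the number of backup UAVs needed for persistent service is
the least load of a timetable of replacements. For equal distances, evenly
spaced replacements minimize the load. For arbitrary distances, one far
location suffices to encode \textsc{Partition}, and the problem is NP-hard with
just two backups.

\appendix[Strong NP-hardness with Short Round Trips]

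We now use several far locations. For $m=2$, the instance below is the one in
Theorem~\ref{th:hard}.

\begin{theorem}
\label{th:strong}
For every fixed $\varepsilon>0$, deciding whether $N+2$ UAVs suffice is strongly
NP-hard, even if $c=0$ and $2g_i<\varepsilon f$ for all $i$.
\end{theorem}
\begin{proof}
Given integers in $\{1,\dots,B\}$ with sum $mB$, it is strongly NP-hard to decide
whether they split into $m$ groups of sum $B$, since this includes
\textsc{3-Partition}~\cite{gj}. Divide them by $B$ to get
$a_1,\dots,a_n\in(0,1]$. Appending a number $1$ and increasing $m$ by one
preserves the answer, so assume that $m$ is even and $m>2/\varepsilon$. Set
\[
  L=2m-1,\quad P=m(m-1),\quad f=L+P,\quad c=0 .
\]
Take $n$ near locations with $\ell_i=a_i$, and $m-1$ far locations with
$\ell_i=L$, hence $p_i=P$. As $f=m^2+m-1$, we have
$2g_i/f\le L/f<2/m<\varepsilon$. Multiplying all times by $2B$ makes them
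integers of size $O(m^2B)$. We again apply Lemma~\ref{l:load} with $K=2$.

\emph{1) From a partition to a timetable.} Deal the starts $m,2m,3m,\dots$
cyclically to the far locations, so that each has period $P$. At most two far
replacements run at any time, and at most one during each interval $[km-1,km)$,
$k\ge1$. Deal these unit intervals cyclically to the $m$ groups. Each near
location then has period $m^2\le f-a_i$, and the load is $2$.

\emph{2) From a timetable to a partition.} List the starts of all far locations
together as $t_1\le t_2\le\cdots$, and consider only sufficiently large indices.
The load bound, and $(\ast)$ applied to the $m-1$ far locations, give
\begin{equation}
  t_{j+2}\ge t_j+L,\qquad t_{j+m-1}\le t_j+P .
  \label{eq:steps}
\end{equation}
Since $m$ is even, it follows that $t_{j+m}\ge t_j+mL/2$ and that
$t_{j+1}+(m/2-1)L\le t_{j+m-1}\le t_j+P$. As $mL/2>P$, we get
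\begin{equation}
  t_{j+m}>t_j+P,\qquad t_{j+1}<t_j+L .
  \label{eq:strict}
\end{equation}
So time alternates between nonempty intervals $[t_k,t_{k-1}+L)$, in which two
far replacements run, and gaps $W_k=[t_{k-1}+L,t_{k+1})$, in which one runs.
The near replacements are thus pairwise disjoint, and each lies within one gap.

By $(\ast)$, the interval $[t_j,t_j+f)$ contains a replacement of every near
location. By \eqref{eq:strict}, it meets no gaps other than
$W_j,\dots,W_{j+m}$. Its part in $W_{j+m}$ has length at most
$t_j+P-t_{j+m-1}$. Therefore
\begin{align*}
  m&\le\sum_{k=j}^{j+m-1}(t_{k+1}-t_{k-1}-L)+(t_j+P-t_{j+m-1})\\
   &=t_{j+m}-t_{j-1}-m^2 .
\end{align*}

Hence any $m+1$ consecutive steps of the sequence $(t_j)$ add up to at least
$m(m+1)$. By \eqref{eq:steps}, any $m-1$ consecutive steps add up to at most
$m(m-1)$. Cutting a run of $m^2-1$ steps into runs of either kind bounds its
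total by $m(m^2-1)$ from below and from above. So both bounds are always
equalities. Subtracting them, any two consecutive steps add up to $2m$.

Consequently every gap has length $2m-L=1$, and the part in $W_{j+m}$ is empty
because $t_{j+m-1}=t_j+P$. The $a_i$, whose sum is $m$, are thus packed into the
$m$ unit gaps $W_j,\dots,W_{j+m-1}$. This is the required partition.
\end{proof}

\end{document}
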